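\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{condition}{Condition}

\begin{document}

\title{Sparse Sensing of an On-Off Channel: A Short Proof that Uniform Sensing is Worst}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well the parameters of an on-off channel can be estimated depends on when the channel is sensed. Liang and Liu proved that, for exponential on/off periods and under a sparsity condition, evenly spaced samples carry the least Fisher information. They also identified the sequence that carries the most. In this paper we give a short, self-contained proof of both theorems. We write the information in one sampling interval as a sum of positive terms of a single form, and show by one logarithmic differentiation that every such term is convex. A tangent then gives the worst sequence and a chord gives the best. A few further lines show that the constant in the sparsity condition, which is unbounded as a function of the channel utilization, can be replaced by $3$.
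\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{secondary} user of a licensed channel makes better access decisions if it knows how long the busy and idle periods tend to last. It has to learn this by sensing, which costs time and energy. One would therefore like to know which placements of a fixed number of samples in a time window are the most and the least informative. The natural default is {\em uniform sensing}, in which all sampling intervals are equal.

Several earlier studies bear on this question. Kim and Shin \cite{kim} developed maximum likelihood (ML) estimation of on-off channels from uniform samples. Liang and Liu \cite{LL} allowed arbitrary sampling times and compared them by Fisher information. Their main result \cite[Theorem 1]{LL} is that uniform sensing is the {\em worst} of all sufficiently sparse sequences, and its companion \cite[Theorem 2]{LL} gives the {\em best}. Later, \cite{gabran1} obtained Cram\'er--Rao bounds under uniform sensing and optimized the sampling times for estimating the utilization by averaging. The Fisher information matrix for joint estimation, again under uniform sensing, was put in closed form in \cite{gabran2}.

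The only proof of the two theorems known to us is the one in \cite{LL}. The theorems are due to its authors, as is the idea of deriving them from convexity in the sampling interval. This paper contributes the following.
\begin{itemize}
\item We prove the convexity by a single estimate that covers all four state transitions at once. It replaces the separate analysis of four different functions in \cite{LL}.
\item We deduce both theorems in full, with their cases of equality, using no further lemma and no induction. This step is the classical argument for sums of convex functions (see e.g., \cite{MOA}).
\item As a by-product, we prove both theorems under a strictly weaker sparsity condition.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:estimation} set up the channel and the likelihood. Section \ref{sec:sensing} derives the best and worst sequences and compares the two proofs, and Section \ref{sec:conclusion} concludes. The convexity estimate is in Appendix \ref{app:one}. Appendix \ref{app:two} is needed only for the weaker condition.

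\section{The Channel Model}\label{sec:model}

We use the exponential model of \cite{LL}. The channel alternates between off (state $0$) and on (state $1$). The off and on periods are independent and exponentially distributed, with rates $\theta_0>0$ and $\theta_1>0$ respectively. The channel is in equilibrium and is sensed without error. Its utilization is $u=\theta_0/(\theta_0+\theta_1)$, and its stationary distribution is $\pi_0=1-u$, $\pi_1=u$.

We measure an interval $\Delta t$ by its normalized length
\[
x=(\theta_0+\theta_1)\Delta t=\theta_0\Delta t/u .
\]
Let $P_{ij}(x)$ be the probability that the channel is in state $j$ at the end of such an interval, given state $i$ at its start. The Kolmogorov forward equation and its solution are
\begin{equation}\label{eqn:P}
P_{ij}'=\pi_j-P_{ij},\qquad P_{ij}(x)=\pi_j+(\delta_{ij}-\pi_j)e^{-x},
\end{equation}
where $\delta_{ij}$ is $1$ if $i=j$ and $0$ otherwise.

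\section{Likelihood Based Channel Estimation}\label{sec:estimation}

Suppose the states $z_1,\dots,z_m$ are observed at times $0=t_1<\dots<t_m=T$. Write $\Delta t_k=t_k-t_{k-1}$ and $\underline{\Delta t}=[\Delta t_2,\dots,\Delta t_m]$. As in \cite{LL}, $u$ is held fixed and $\theta_0$ is the parameter to be estimated. By the Markov property the likelihood is
\begin{equation}\label{eqn:L}
L(\theta_0)=\pi_{z_1}\prod_{k=2}^{m}P_{z_{k-1}z_k}(\theta_0\Delta t_k/u).
\end{equation}
A sampling sequence is judged by its Fisher information
\[
I(\theta_0;\underline{\Delta t})=-E\Big[\frac{\partial^2\ln L(\theta_0)}{\partial\theta_0^2}\Big].
\]

\section{Best and worst sampling sequences}\label{sec:sensing}

We first explain the idea informally, then state the convexity lemma and derive the two bounds from it.

\subsection{An intuitive explanation}

Every smooth positive function $f$ satisfies
\begin{equation}\label{eqn:log}
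f''/f=\big((\ln f)'\big)^2+(\ln f)''.
\end{equation}
So $f$ is convex wherever its logarithm is steep and nearly straight. Under sparse sensing, the information contributed by any one transition decays almost exponentially in the sampling interval, and is therefore a function of this kind. Rough bounds on the two terms in (\ref{eqn:log}) will be enough.

\subsection{Fisher information and preliminaries}

Let $\partial$ denote differentiation in $\theta_0$. Since $\sum_jP_{ij}=1$, we have the standard identity
\[
-\sum_jP_{ij}\,\partial^2\ln P_{ij}
=\sum_j\frac{(\partial P_{ij})^2}{P_{ij}}-\partial^2\sum_jP_{ij}
=\sum_j\frac{(\partial P_{ij})^2}{P_{ij}} .
\]
Moreover $\partial P_{ij}=xP_{ij}'/\theta_0$, and each interval starts in state $i$ with probability $\pi_i$. Hence (\ref{eqn:L}) gives $I(\theta_0;\underline{\Delta t})=\sum_{k=2}^m g(\Delta t_k)$, where
\begin{equation}\label{eqn:g}
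g(\Delta t)=\frac{1}{\theta_0^2}\sum_{i,j}\pi_i f_{ij}(x),\qquad
f_{ij}(x)=(\delta_{ij}-\pi_j)^2\,\frac{x^2e^{-2x}}{P_{ij}(x)}>0 .
\end{equation}
The function $g$ is the {\em Fisher function} of \cite{LL}. We use the sparsity condition of that paper, except that we also allow equality.

\begin{condition}[Sparsity]\label{cond:sparsity}
Each sampling interval has length at least $d=\alpha u/\theta_0$, where
\[
\alpha=\max\Big\{2+\sqrt2,\ \ln\frac{1-u}{u},\ \ln\frac{u}{1-u}\Big\}.
\]
\end{condition}

\begin{lem}\label{lem:convexity}
On $[d,\infty)$ we have $g''>0$, so $g$ is strictly convex there.
\end{lem}

The lemma is proved in Appendix \ref{app:one}. We denote the set of admissible sequences by
\[
\bar{\mathcal A}_m=\Big\{\underline{\Delta t}:\ \sum_{k=2}^m\Delta t_k=T,\ \ \Delta t_k\ge d\ \text{ for all }k\Big\}.
\]
The set $\mathcal A_m$ used in \cite{LL} is the subset on which every $\Delta t_k>d$.

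\subsection{A tight lower bound on the Fisher information}

\begin{thm}\label{thm:min}
Let $m\ge3$ and $T>(m-1)d$. Then
\[
\min_{\underline{\Delta t}\in\bar{\mathcal A}_m}I(\theta_0;\underline{\Delta t})
=\min_{\underline{\Delta t}\in\mathcal A_m}I(\theta_0;\underline{\Delta t})
=(m-1)\,g\Big(\frac{T}{m-1}\Big),
\]
and uniform sensing is the only minimizer.
\end{thm}

\begin{IEEEproof}
Let $\mu=T/(m-1)$. Since $\mu>d$, the uniform sequence belongs to $\mathcal A_m$. By Lemma \ref{lem:convexity}, $g$ lies above its tangent at $\mu$ on $[d,\infty)$, so every sequence in $\bar{\mathcal A}_m$ satisfies
\[
g(\Delta t_k)\ge g(\mu)+g'(\mu)(\Delta t_k-\mu),
\]
with equality exactly when $\Delta t_k=\mu$. Summing over $k$ cancels the linear terms and gives the result.
\end{IEEEproof}

\subsection{A tight upper bound on the Fisher information}

\begin{thm}\label{thm:max}
Let $m\ge3$ and $T>(m-1)d$. Then
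\[
\max_{\underline{\Delta t}\in\bar{\mathcal A}_m}I(\theta_0;\underline{\Delta t})
=(m-2)\,g(d)+g\big(T-(m-2)d\big),
\]
and the maximizers are the sequences in which all intervals but one equal $d$.
\end{thm}

\begin{IEEEproof}
Let $R=T-(m-1)d>0$ and write $\Delta t_k=d+w_kR$, so that $w_k\ge0$ and $\sum_kw_k=1$. By Lemma \ref{lem:convexity}, $g$ lies below its chord over $[d,d+R]$:
\[
g(\Delta t_k)\le(1-w_k)\,g(d)+w_k\,g(d+R),
\]
with equality exactly when $w_k\in\{0,1\}$. Summing over $k$ gives the result.
\end{IEEEproof}

The maximizers lie on the boundary of $\mathcal A_m$. By continuity the value above is the supremum over $\mathcal A_m$, which is how the maximum in \cite[Theorem 2]{LL} must be read.

\subsection{Best and worst sampling schemes under a weaker condition}

The constant $\alpha$ always exceeds $3$, and it tends to infinity as $u$ approaches $0$ or $1$. This growth is unnecessary.

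\begin{lem}\label{lem:three}
For every $u\in(0,1)$ we have $g''>0$ on $[3u/\theta_0,\infty)$.
\end{lem}

The proof is in Appendix \ref{app:two}. The two proofs above use only that $g$ is strictly convex on $[d,\infty)$. Theorems \ref{thm:min} and \ref{thm:max} therefore hold for any minimum spacing $d\ge3/(\theta_0+\theta_1)$. We do not claim that $3$ is the best constant.

Some minimum spacing is needed, however. By (\ref{eqn:P}) and (\ref{eqn:g}), $g(\Delta t)\to0$ as $\Delta t\to0$. If $m-2$ of the intervals shrink to zero, the information thus tends to $g(T)$. By (\ref{eqn:slope}) below, $g$ is decreasing for $x\ge2$, so $g(T)<(m-1)g(T/(m-1))$ whenever $T\ge2(m-1)u/\theta_0$. In \cite[Section IV-E]{LL} uniform sensing was found numerically to remain the worst without the sparsity condition. That computation used a discretized time axis, and its conclusion does not extend to arbitrarily short intervals.

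\subsection{A comparison}

Every proof of Theorem \ref{thm:min} establishes convexity in some form, because the case $m=3$ says precisely that $g$ is midpoint convex. The two proofs differ mainly in how they obtain it.

With $s_{ij}=\pi_j/P_{ij}$, the expression used in \cite[Eqn (15)]{LL} reads
\[
\theta_0^2\,g=u(1-u)\,x^2e^{-x}\,(s_{01}+s_{10}-s_{00}-s_{11}).
\]
It agrees with (\ref{eqn:g}) because $\pi_if_{ij}=(-1)^{i+j}u(1-u)x^2e^{-x}(1-s_{ij})$. Its terms have mixed signs, and \cite{LL} handles it as a product $h_o(h_1+h_2+h_3)$. That takes eight derivatives with their signs, three separate thresholds, a limit at infinity to show that the second factor is positive, and the product rule. Two more lemmas and two inductions then lead to the theorems.

In (\ref{eqn:g}) all terms are positive, and all the $P_{ij}$ solve an equation of the same form. One function is differentiated, and the check reduces to $(5/6)^2>2/9+1/4$.

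\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the theorems of Liang and Liu on the worst and best sparse sensing sequences for an exponential on-off channel. Both follow from the fact that each transition separately contributes a convex function to the Fisher information. The same calculation shows that a minimum spacing of $3/(\theta_0+\theta_1)$ suffices at every utilization.

\appendices

\section{Proof of Lemma \ref{lem:convexity}}\label{app:one}

\begin{IEEEproof}
Fix $i,j$ and write $f=f_{ij}$ and $s=\pi_j/P_{ij}$. By (\ref{eqn:g}) it suffices to show that $f''(x)>0$ for $x\ge\alpha$.

By (\ref{eqn:P}) we have $(\ln P_{ij})'=s-1$. Hence
\begin{equation}\label{eqn:slope}
(\ln f)'=\frac2x-1-s,\qquad s'=s(1-s),
\end{equation}
and (\ref{eqn:log}) becomes
\begin{equation}\label{eqn:key}
\frac{f''}{f}=\Big(1+s-\frac2x\Big)^2-\frac{2}{x^2}-s(1-s).
\end{equation}
For $x\ge\alpha$ we have $x\ge3$ and $(1-\pi_j)e^{-x}\le\pi_j$. The second inequality gives $P_{ij}\le2\pi_j$, that is, $s\ge1/2$. Since $s(1-s)\le1/4$ for all real $s$,
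\begin{equation}\label{eqn:bound}
\frac{f''}{f}\ge\Big(\frac56\Big)^2-\frac29-\frac14=\frac29>0 .
\end{equation}
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:three}}\label{app:two}

\begin{IEEEproof}
The sum $\sum_{i,j}\pi_if_{ij}(x)$ is unchanged if the two states are relabeled, so assume $\pi_1\ge1/2$. Let $x\ge3$ and put $W=\pi_0\pi_1x^2e^{-2x}$. Identity (\ref{eqn:key}) holds for all $x>0$, and we apply it to each transition.

For $1\to1$ we have $s\ge\pi_1\ge1/2$, so $f_{11}''>0$ as in (\ref{eqn:bound}).

For $i\ne j$ we have $s=1/(1-e^{-x})>1$ and $\pi_if_{ij}=sW>W$. The right side of (\ref{eqn:key}) is at least $(4/3)^2-2/9=14/9$. Thus $\pi_0f_{01}''+\pi_1f_{10}''>\frac{28}{9}W$.

For $0\to0$ we have $P_{00}\ge\pi_1e^{-x}$, so $\pi_0f_{00}\le e^xW$. Completing the square in (\ref{eqn:key}) gives
\[
\frac{f_{00}''}{f_{00}}=2\Big(s+\frac14-\frac1x\Big)^2+\frac78-\frac3x
\ \ge\ \frac78-\frac3x\ \ge\ -\frac{e^{3}}{8}\,e^{-x}.
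\]
The last step holds because $e^x(3/x-7/8)$ equals $e^3/8$ at $x=3$ and is decreasing: its derivative is $e^x(3/x-3/x^2-7/8)$, and $3/x-3/x^2\le3/4$. Hence $\pi_0f_{00}''\ge-\frac{e^3}{8}W>-3W$.

Adding the three estimates, $\sum_{i,j}\pi_if_{ij}''>(\frac{28}{9}-3)W>0$.
\end{IEEEproof}

\end{document}
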